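# Quantile Fairness by Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Alamdari, Ebadian and Procaccia showed that agents with different reward functions in a common Markov decision process can always be given one policy that each of them weakly prefers to at least a $1/e$ fraction of all policies. They also determined the exact constant for every number of state-action pairs. Their proof invokes Grünbaum's inequality, whose standard proofs rest on the Brunn–Minkowski inequality. We give a short proof that assumes neither. The idea is to parametrize the occupancy polytope by conditional quantiles and take a *running average* in the direction of an agent's reward. The averaged map lands among the policies that the agent likes no better than the centroid, and one application of Hölder's inequality bounds the volume it covers.

## 1 Introduction

An AI system that acts for many people has to commit to one policy, although their rewards differ and share no common scale. Alamdari, Ebadian and Procaccia [1] address this problem of *policy aggregation* by measuring satisfaction with volume. Policies form a polytope, and an agent scores a policy by the fraction of the polytope that it likes no better.

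Their main fairness theorem [1, Theorem 2] says that the centroid of the polytope scores at least $(1-1/\ell)^{\ell-1}\ge 1/e$ for every agent, where $\ell$ is the number of state-action pairs, and that no better guarantee is possible. The work in their proof is done by a cited inequality of Grünbaum [6]. This prompts our question: *Can we directly exhibit enough policies that an agent ranks below the centroid?*

A natural attempt, in dimension $d$, is to shrink the polytope toward the agent's worst policy by a factor of $d/(d+1)$. The resulting copy has the desired volume. It also lies below the centroid when the polytope is a cone whose apex is the worst policy and whose base consists of the best ones. But the attempt already fails for a square, where the copy reaches two thirds of the way up and the centroid is only halfway.

**Our approach.** We replace shrinking by averaging. Conditional quantiles divide the polytope into threads that run from the bottom of the agent's ranking to the top. We send each point to the center of mass of the part of its thread that lies below it. On a cone, this is exactly the shrinking just described. On any polytope, the image stays inside by convexity. It also stays below the centroid, because each whole thread has the same mean return as the polytope. Finally, the map is triangular, so its Jacobian is a product of $d$ averages, which Hölder's inequality bounds at once.

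**Our results.** We prove the theorem of [1] in full, with the sharp constant, for both average and discounted rewards. Section 4 sets up the coordinates, and Section 5 contains the averaging argument and the matching example. We use only the Fubini–Tonelli theorem, substitution in one variable, and Hölder's inequality.

## 2 Related Work

Quantile fairness originates in the work of Babichenko et al. [2] on indivisible goods, and was carried over to policies in [1]. The choice of the centroid and the use of a simplex for tightness are both taken from [1]. The same constant appears in the mean voter theorem of Caplin and Nalebuff [3], where volume measures voters instead of alternatives.

Grünbaum [6] proved his inequality by symmetrizing a convex body and comparing it with a cone. The simplest proof we know of is that of Fradelizi, Langharst, Liu, Marín Sola and Tang [4], and it is the closest to ours. It starts from the Brunn–Minkowski inequality and applies it to Minkowski combinations of caps, to show that $F^{1/d}$ is concave, where $F$ is the distribution function of a linear functional. It then applies Jensen's inequality. The integral $\int_0^1 t^{1/d}\,dt$ that yields our constant also yields theirs.

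Our coordinates are due to Rosenblatt [9] and Knothe [8], and Lemmas 1 and 2 below are standard facts that we prove for completeness. Adding triangular maps and bounding the product of their diagonal derivatives is the idea of Knothe's proof of the Brunn–Minkowski inequality; see the survey by Gardner [5]. A version of that inequality for averages of infinitely many sets is due to Vitale [11], and the running average is the operator in Hardy's inequality [7]. What we add, and have not seen elsewhere, is that the running average of a single triangular map proves the centroid bound outright. The whole argument then has the size of Knothe's proof of Brunn–Minkowski alone. The further stages of [4] (Minkowski combinations, concavity and Jensen's inequality) are not needed.

## 3 Preliminaries

For a vector $x$, write $x_{\le j}=(x_1,\dots,x_j)$ and $x_{<j}=(x_1,\dots,x_{j-1})$. For a bounded Borel set $L\subseteq\mathbb R^d$, let $L_j(x_{\le j})$ be the $(d-j)$-dimensional volume of the slice of $L$ obtained by fixing the first $j$ coordinates. Thus $L_0=\operatorname{vol}(L)$, and $L_d$ is the indicator function of $L$. By Fubini's theorem these functions are Borel, and

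$$L_{j-1}(x_{<j})=\int_{\mathbb R}L_j(x_{<j},z)\,dz. \tag{1}$$

### 3.1 Multi-Objective Markov Decision Processes

A multi-objective Markov decision process (MOMDP) has finite sets $\mathcal S$ of states and $\mathcal A$ of actions, transition probabilities $\mathcal P(s,a,s')$, and a reward function $R_i:\mathcal S\times\mathcal A\to\mathbb R$ for each of $n$ agents. In the discounted case it also has an initial distribution $\mu$ and a discount factor $\gamma\in(0,1)$. Put $\ell=|\mathcal S|\cdot|\mathcal A|$.

**Definition 1** (occupancy polytope [1, 10]). The polytope $\mathcal O$ consists of the probability vectors $x$ on $\mathcal S\times\mathcal A$ such that

$$\sum_a x(s,a)=(1-\gamma)\mu(s)+\gamma\sum_{s',a'}\mathcal P(s',a',s)\,x(s',a')\qquad\text{for all }s\in\mathcal S.$$

In the average-reward case, the same equations are used with $\gamma=1$.

As in [1], we identify policies with points of $\mathcal O$. The point $x$ plays $a$ in state $s$ with probability proportional to $x(s,a)$, and its expected return for agent $i$ is $\langle x,R_i\rangle$. All we need is that $\mathcal O$ is a nonempty polytope of dimension at most $\ell-1$. Its volume and centroid are taken in its affine hull, where a zero-dimensional polytope has volume $1$.

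### 3.2 Quantile Fairness

**Definition 2** ($q$-quantile fairness [1]). A policy $x\in\mathcal O$ is *$q$-quantile fair* if every agent $i$ satisfies

$$\operatorname{vol}\{y\in\mathcal O:\langle y,R_i\rangle\le\langle x,R_i\rangle\}\ \ge\ q\cdot\operatorname{vol}(\mathcal O).$$

## 4 The Unit Cube as the Space of Alternatives

In this section we label the points of a convex set by points of the cube $Q=(0,1)^d$, one coordinate at a time.

**Definition 3** (triangular map). A Borel map $T:Q\to\mathbb R^d$ is *triangular*, with Borel *slopes* $T'_1,\dots,T'_d:Q\to(0,\infty]$, if $T_j$ and $T_j'$ depend only on $u_{\le j}$ and

$$T_j(u_{<j},b)-T_j(u_{<j},a)=\int_a^b T'_j(u_{<j},s)\,ds\qquad\text{whenever }0<a<b<1.$$

Its *Jacobian* is $\prod_j T'_j$.

**Lemma 1.** *Let $K\subseteq\mathbb R^d$ be nonempty, bounded, open and convex, with centroid $c$. There is a triangular map $T:Q\to K$ whose Jacobian is identically $\operatorname{vol}(K)$ and which satisfies $\int_0^1T_1(t)\,dt=c_1$.*

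*Proof.* We define the coordinates in order. Suppose that $T_{<j}=T_{<j}(u)$ has been defined and that $K_{j-1}(T_{<j})>0$, as is the case for $j=1$. By (1),

$$\rho(z)=K_j(T_{<j},z)\,/\,K_{j-1}(T_{<j})$$

is a probability density. Since $K$ is open and convex, $\rho$ is positive exactly on an open interval. Let $T_j(u)$ be the $u_j$-quantile of $\rho$. It lies in that interval, so $K_j(T_{\le j})>0$. It is Borel in $u$, because $T_j(u)<z$ if and only if $u_j<\int_{-\infty}^z\rho$.

With $u_{<j}$ fixed, $T_j$ is increasing in $u_j$ and carries Lebesgue measure on $(0,1)$ to $\rho(z)\,dz$. Hence

$$\int_a^b \frac{ds}{\rho(T_j(u_{<j},s))}=T_j(u_{<j},b)-T_j(u_{<j},a),$$

so we may take $T'_j=K_{j-1}(T_{<j})/K_j(T_{\le j})$. After the last step we have $K_d(T)>0$, which means that $T(u)\in K$. The product of the slopes telescopes to $K_0/K_d(T)=\operatorname{vol}(K)$. Finally, $T_1$ is the quantile function of the first coordinate of a uniform point of $K$, so its integral is $c_1$. ∎

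**Lemma 2.** *If a triangular map $\Phi$ takes values in a bounded Borel set $L$, then $\operatorname{vol}(L)\ge\int_Q\prod_j\Phi'_j\,du$.*

*Proof.* Fix $u_{<j}$. Restrict the integral in (1) to the range of $\Phi_j(u_{<j},\cdot)$ and substitute $z=\Phi_j$ to get

$$L_{j-1}(\Phi_{<j})\ \ge\ \int_0^1L_j(\Phi_{\le j})\,\Phi'_j\,du_j .$$

Chaining these inequalities for $j=1,\dots,d$ gives $L_0\ge\int_Q L_d(\Phi)\prod_j\Phi'_j\,du$, and $L_d(\Phi)=1$. ∎

## 5 Fairness of the Centroid

We now carry out the averaging, which proves Grünbaum's bound directly.

**Lemma 3.** *Let $d\ge1$, and let $P\subseteq\mathbb R^d$ be a bounded polytope with nonempty interior and centroid $c$. Then*

$$\operatorname{vol}\{x\in P:x_1\le c_1\}\ \ge\ \Big(\frac d{d+1}\Big)^d\operatorname{vol}(P).$$

*Proof.* Let $T$ be the map that Lemma 1 gives for the interior of $P$, and define

$$\Phi(u)=\int_0^1T^t(u)\,dt,\qquad\text{where}\quad T^t(u)=T(tu_1,u_2,\dots,u_d).$$

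First, we locate the image of $\Phi$. An average of points of $P$ lies in $P$. Moreover, $T_1$ is increasing, so

$$\Phi_1(u)=\int_0^1T_1(tu_1)\,dt\ \le\ \int_0^1T_1(t)\,dt=c_1 .$$

Thus $\Phi$ takes values in $\{x\in P:x_1\le c_1\}$.

Second, we bound its Jacobian. For $0<t<1$, the map $T^t$ is triangular. Its slopes are those of $T$ at $(tu_1,u_2,\dots,u_d)$, except that the first is multiplied by $t$. Its Jacobian is therefore $t\operatorname{vol}(P)$. By Tonelli's theorem, $\Phi$ is triangular with slopes $\Phi'_j=\int_0^1(T^t)'_j\,dt$. Hölder's inequality for $d$ functions now gives, at every point of $Q$,

$$\prod_{j=1}^d\int_0^1(T^t)'_j\,dt\ \ge\ \left(\int_0^1\big(t\operatorname{vol}(P)\big)^{1/d}\,dt\right)^{d}=\Big(\frac d{d+1}\Big)^d\operatorname{vol}(P).$$

The claim follows from Lemma 2. ∎

**Theorem 1** ([1, Theorem 2]). *Let $q_\ell=(1-1/\ell)^{\ell-1}$, with $q_1=1$. Every MOMDP with $\ell$ state-action pairs has a $q_\ell$-quantile fair policy, and $q_\ell\ge1/e$. Conversely, for every $\ell$ there is a MOMDP with one state and $\ell$ actions in which no policy is $q$-quantile fair for any $q>q_\ell$.*

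*Proof.* Let $c\in\mathcal O$ be the centroid, let $d\le\ell-1$ be the dimension of $\mathcal O$, and fix an agent $i$. If $\langle\cdot,R_i\rangle$ is constant on $\mathcal O$, the condition of Definition 2 holds trivially. Otherwise $d\ge1$, and we can choose affine coordinates on the affine hull of $\mathcal O$ whose first coordinate is $\langle\cdot,R_i\rangle$. Affine changes of coordinates preserve centroids and ratios of volumes. By Lemma 3, the fraction of $\mathcal O$ that agent $i$ likes no better than $c$ is at least

$$(1+1/d)^{-d}\ \ge\ q_\ell\ \ge\ 1/e,$$

where we used that $(1+1/d)^d$ increases to $e$. Since $c$ does not depend on $i$, it is $q_\ell$-quantile fair.

We turn to tightness, where the case $\ell=1$ is trivial. For $\ell\ge2$, take one state, $\ell$ actions and $\ell$ agents. Agent $i$ receives reward $-1$ from action $i$ and $0$ from every other action. Then $\mathcal O$ is the probability simplex, with vertices $e_1,\dots,e_\ell$. Any $x\in\mathcal O$ has a coordinate $x_i\ge1/\ell$. The policies that agent $i$ likes no better than $x$ form the set

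$$\{y\in\mathcal O:y_i\ge x_i\}=x_ie_i+(1-x_i)\,\mathcal O,$$

whose volume is $(1-x_i)^{\ell-1}\operatorname{vol}(\mathcal O)\le q_\ell\operatorname{vol}(\mathcal O)$. ∎

The example above is that of [1] with the signs of the rewards reversed. The reversal is needed: with rewards of $+1$, the uniform policy is $(1-q_\ell)$-quantile fair, and $1-q_\ell>q_\ell$ for $\ell\ge3$. The statement of their theorem is unaffected.

## 6 Discussion

The proof isolates the source of the constant. Restricting to an agent's bottom $t$ fraction of policies scales volume by $t$, and hence scales the geometric mean of the $d$ slopes by $t^{1/d}$. The average of that factor is $d/(d+1)$. For a cone with its apex at the origin and its base at constant positive $x_1$, we have $T^t=t^{1/d}\,T$. Hölder's inequality is then an equality, and $\Phi=\frac d{d+1}T$ is the shrinking from the introduction.

We end with two limitations. First, the map $\Phi$ certifies fairness but offers no faster algorithm, since evaluating it requires volumes of slices. Second, our argument concerns only the quantile guarantee. The consequences drawn from it in [1], for $\alpha$-approval with $\alpha\le1/e$ and for approximating the Borda score, carry over unchanged. The results there on the proportional veto core and on computational hardness are separate, and we have not revisited them.
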